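# Stochastic midpoint smoothing method for convex minimax and distributionally robust optimization with optimal numbers of gradients and function values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the maximum of $q$ convex $L$-smooth functions and, more generally, their worst-case mean over an arbitrary convex ambiguity set. Values and gradients of the components are counted separately. Let $K=LR^2/\epsilon$, where $R$ bounds the diameter of the feasible set and $\epsilon$ is the accuracy. We give a stochastic midpoint smoothing (SMS) method that uses $\tilde O(q+\sqrt{qK})$ gradients, which is the cost of minimizing a plain average. The same method uses only $\tilde O(qK^{1/3}+\sqrt{qK})$ values. Neither bound depends on the ambiguity set or on a Lipschitz constant of the components. Matching lower bounds show that the method is optimal, up to logarithms, for all prices at which a gradient costs at least as much as a value. For nonsmooth components that admit smoothing functions, the optimal number of gradients is $\tilde\Theta(\min\{\sqrt q/\epsilon,\epsilon^{-2}\})$, and it is attained with $\tilde O(q\epsilon^{-2/3}+\sqrt q/\epsilon)$ values.

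**Keywords:** Smoothing method, Variance reduction, Secant update, Oracle complexity, Finite minimax problem, Distributionally robust optimization

## 1 Introduction

This paper determines how many function values and how many gradients are needed to solve

$$\psi^{\rm opt}:=\min_{x\in X}\Big\{\psi(x):=\max_{p\in\mathcal P}\sum_{i=1}^q p_ih_i(x)\Big\}\tag{1}$$

under the following assumptions.

- $X\subset\mathbb R^d$ is a known nonempty compact convex set of diameter at most $R$.
- $\mathcal P$ is a known nonempty closed convex subset of the simplex $\Delta_q$.
- Each $h_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient. Nonsmooth components are treated in Corollary 1.

An additive smooth convex term can be absorbed into every $h_i$. Three choices of $\mathcal P$ are of particular interest.

- The choice $\mathcal P=\Delta_q$ gives the finite maximum $\max_i h_i$.
- Prescribing the mass of each block in a partition of the indices gives an expected maximum $\mathbb E_\xi[\max_j h_j(x,\xi)]$ over finitely many scenarios.
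- A set defined by moment, divergence or transport constraints gives a distributionally robust optimization (DRO) problem.

A *value query* returns one number $h_i(x)$, and a *gradient query* returns one vector $\nabla h_i(x)$, at a point $x\in X$. A *sweep* consists of all $q$ value queries at one point. A random point $x\in X$ is an *$\epsilon$-approximate solution* if $\mathbb E[\psi(x)]-\psi^{\rm opt}\le\epsilon$. We put $K:=LR^2/\epsilon$ and assume $K\ge1$.

Our starting point is the stochastic smoothing accelerated gradient (SSAG) method of Wang and Zhang [1]. It smooths a finite maximum by log-sum-exp and samples the index $i$ from the resulting weights. Each iteration therefore needs one sweep, but only the sampled gradients. The bounds stated in [1] are $O(1/\epsilon)$ iterations and $O(1/\epsilon^2)$ stochastic gradients. The second bound is optimal for a black-box stochastic oracle, but a method that sees all the values has more information than such an oracle provides. We ask how few gradients such a method needs, and how many values it must spend to reach that number.

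There are two natural benchmarks. For a plain average, the randomized complexity is $\tilde\Theta(q+\sqrt{qK})$ [2, 3]. For a maximum, Carmon, Jambulapati, Jin and Sidford [4] proved that $\Omega(qK^{1/3}+\sqrt{qK})$ queries are needed when a query returns a value and a gradient together. Table 1 lists the closest upper bounds. Ball acceleration was extended to group and $f$-divergence ambiguity sets in [8], and primal-dual variance reduction for penalized DRO was developed in [9]. Gladin, Popova and Babinskii [10] also separate the two kinds of queries. They keep $O(\epsilon^{-2})$ subgradients and save values when many components are nearly active.

**Table 1.** Query bounds for a finite maximum. Logarithms and problem constants are omitted.

| Method | Components | Values | Gradients |
|---|---|---|---|
| Accelerated linearization [5] | smooth | $q\epsilon^{-1/2}$ | $q\epsilon^{-1/2}$ |
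| Carmon et al. [6] | smooth, Lipschitz | $q\epsilon^{-1/3}+\epsilon^{-2}$ | $q\epsilon^{-1/3}+\epsilon^{-2}$ |
| **Theorem 1** | smooth | $q\epsilon^{-1/3}+\sqrt{q/\epsilon}$ | $q+\sqrt{q/\epsilon}$ |
| SSAG [1] | smoothable | $q\epsilon^{-1}$ | $\epsilon^{-2}$ |
| Carmon et al. [4] | smoothable | $q\epsilon^{-2/3}+\sqrt q/\epsilon$ | $q\epsilon^{-2/3}+\sqrt q/\epsilon$ |
| Asi et al. [7] | Lipschitz | $q\epsilon^{-2/3}+\epsilon^{-2}$ | $\epsilon^{-2}$ |
| **Corollary 1** | smoothable | $q\epsilon^{-2/3}+\sqrt q/\epsilon$ | $\min\{\sqrt q/\epsilon,\epsilon^{-2}\}$ |

Meeting both benchmarks at once presents two difficulties. First, the factor $K^{1/3}$ in [6] is obtained by recomputing all $q$ gradients about $K^{1/3}$ times. For $q\ge K$, the first benchmark permits only polylogarithmically many such computations. Second, an old Jacobian predicts values with errors far above the smoothing parameter, so the sampling weights cannot be computed from it.

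Our contributions are as follows.

- We introduce a smoothing function in which each component has its own smoothing parameter, determined by its midpoint convexity gap. These parameters depend on $x$, yet convexity is preserved. They are computed from values, and they bound the error of an old Jacobian.
- We propose the SMS method, which meets both benchmarks simultaneously, up to logarithms, for every ambiguity set (Theorem 1). Thus the whole extra cost of a maximum over an average can be paid in function values. For example, when $q=K$, the method needs $\tilde O(q)$ gradients, whereas the best earlier entry of Table 1 gives $q^{3/2}$. Any method that pairs each value with a gradient needs $\Omega(q^{4/3})$.
- We prove that no dimension-independent number of value queries can reduce the gradient count further, and that the total count is also optimal (Theorem 2).

Several ingredients come from earlier work. The snapshot control variate is from [11], and its use as a momentum anchor is from Katyusha [2]. The inner loop combines gradient sliding [12] with an optimistic step [13], and its local queries follow the principle of ball acceleration [4, 6]. Karmarkar, O'Carroll and Sidford [14] used anchors at several time scales, together with dyadic models of a reweighted matrix, to solve bilinear games. We adapt that idea to a Jacobian that changes with $x$. Our rank-one update is a damped Broyden update [15], analyzed as in [16]. The choice of scale in (7) is in the spirit of Lepski's method [17].

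Sect. 2 constructs the smoothing function. Sect. 3 presents the method and the complexity bounds, and Sect. 4 gives applications. The appendices contain the proofs of the smoothing lemmas and of the lower bounds.

**Notation and terminology.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_X$ for the projection onto $X$. The relation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$. The symbol $\tilde O$ hides powers of $\ln(2qK)$. Let $D_g(u,x):=g(u)-g(x)-\langle\nabla g(x),u-x\rangle$. If $g$ is convex and $L_g$-smooth on $\mathbb R^d$, then [5, Theorem 2.1.5]

$$\frac1{2L_g}\|\nabla g(u)-\nabla g(x)\|^2\le D_g(u,x)\le\frac{L_g}2\|u-x\|^2.\tag{2}$$

## 2 Smoothing functions

### 2.1 Smoothing approximations

Fix an integer $\Lambda\ge2$ and put $\nu:=1/(e^\Lambda-1)$. Define a shifted entropy $\phi$ on $[0,1]$ by

$$\phi(0)=0,\qquad \phi'(s)=\frac23-\frac{\ln(1+s/\nu)}{3\Lambda}\in\Big[\frac13,\frac23\Big].$$

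Let $\sigma_i(p):=\sqrt{p_i+\nu}$. The inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives

$$D_{-\phi}(s',s)\ge\frac1{3\Lambda}\big(\sqrt{s'+\nu}-\sqrt{s+\nu}\big)^2.$$

Suppose that $p^*$ maximizes $W(p)=\sum_i[p_iw_i+\phi(p_i)t_i]$ over $\mathcal P$, where all $t_i>0$. First-order optimality then yields

$$W(p^*)-W(p)\ge\frac1{3\Lambda}\sum_i t_i\big(\sigma_i(p^*)-\sigma_i(p)\big)^2\qquad\text{for all }p\in\mathcal P.\tag{3}$$

**Nesterov's smoothing.** For $\mu>0$, following [18], let

$$\psi_\mu(x):=\max_{p\in\mathcal P}\sum_i\big[p_ih_i(x)+\mu\phi(p_i)\big].$$

This function is convex, and $\psi\le\psi_\mu\le\psi+\mu$.

**Midpoint smoothing.** Given a *snapshot* $\bar x\in X$, define

$$h_{i0}(x):=h_i(x),\qquad h_{i1}(x):=\tfrac12h_i(\bar x)+\tfrac12h_i(2x-\bar x),\qquad t_i(x):=\mu+h_{i1}(x)-h_{i0}(x).$$

Each $h_{ib}$, $b\in\{0,1\}$, is convex and $2L$-smooth, and $\nabla h_{ib}(\bar x)=\nabla h_i(\bar x)$. Convexity of $h_i$ gives $t_i\ge\mu$. We use $t_i(x)$ as the smoothing parameter of component $i$:

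$$\Psi(x,p):=\sum_i\big[p_ih_i(x)+\phi(p_i)t_i(x)\big],\qquad F(x):=\max_{p\in\mathcal P}\Psi(x,p).$$

Let $p(x)$ denote the unique maximizer. Put $\pi_{i0}(p):=p_i-\phi(p_i)$ and $\pi_{i1}(p):=\phi(p_i)$. Both are increasing in $p_i$ and at least $p_i/3$. Since

$$\Psi(x,p)=\sum_{i,b}\pi_{ib}(p)h_{ib}(x)+\mu\sum_i\phi(p_i),\tag{4}$$

the functions $\Psi(\cdot,p)$ and $F$ are convex.

Every pair $(x,p)$ defines an affine minorant of $F$. We denote the gap between $F$ and this minorant at $u$ by

$$B(u;x,p):=F(u)-\Psi(x,p)-\langle\nabla_x\Psi(x,p),u-x\rangle\ge0.$$

In particular, $B(x;x,p)$ is the loss from using $p$ in place of $p(x)$.

### 2.2 Stochastic gradients and fundamental assumptions

Along with the snapshot we store vectors $a_1,\dots,a_q$. They will be either the gradients at $\bar x$ or zero. Put $\zeta:=q\nu LR^2$.

**Assumption 1.** There is a number $\gamma$ with $\zeta\le\gamma\le\mu\le LR^2$ such that $\|a_i-\nabla h_i(\bar x)\|^2\le L\gamma$ for all $i$.

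This implies $q\nu\le1$, and hence $\|\sigma(p)\|^2\le2$.

Given $(x,p)$, draw $(i,b)$ with probability $\pi_{ib}(p)$ and set

$$\xi:=\nabla h_{ib}(x)-a_i.\tag{5}$$

This costs one gradient query, and $\sum_ip_ia_i+\mathbb E\xi=\nabla_x\Psi(x,p)$.

### 2.3 Smoothing properties

Assumption 1 is in force in this subsection, and $D_{ib}:=D_{h_{ib}}$. The proofs are in Appendix A.

**Lemma 1.** *For $u,x\in X$ and $p\in\mathcal P$, the following statements hold.*

*(i) $F\ge\psi_\mu$, $F(\bar x)=\psi_\mu(\bar x)$, and $2F\big(\frac{u+\bar x}2\big)\le\psi_\mu(u)+\psi_\mu(\bar x)$.*

*(ii) $\|\nabla h_{ib}(x)-a_i\|\le3\sqrt{Lt_i(x)}$ for all $i$ and $b$.*

*(iii) $\sum_{i,b}\sigma_i(p)^2D_{ib}(u,x)\le3B(u;x,p)+2\zeta$.*

*(iv) The vector in (5) satisfies $\mathbb E\|\xi\|^2\le8LB(\bar x;x,p)+2L\gamma$.*

Let $U(x,p)$ be the $2q\times d$ matrix with rows $\sigma_i(p)(\nabla h_{ib}(x)-a_i)^T$. This is the matrix that the method learns from values. Its changes are controlled by $B$.

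**Lemma 2.** *For $u,x\in X$ and $p,p'\in\mathcal P$,*

$$\frac1L\|U(u,p')-U(x,p)\|_F^2+\mu\|\sigma(p')-\sigma(p)\|^2\lesssim\Lambda\big[B(u;u,p')+B(u;x,p)\big]+\zeta.\tag{6}$$

We also need the height at $y$ of the tangent plane at a nearby point $x$, before $x$ is known. For $r>0$ define

$$T_g(u,y):=\max_{s\in\{1,2^{-1},\dots,2^{-\Lambda}\}}\Big\{g(u)+\frac{g(u+s(y-u))-g(u)}s-4Lr^2s\Big\}.\tag{7}$$

**Lemma 3.** *Let $g$ be convex and $2L$-smooth. Then $0\le g(y)-T_g(u,y)\le4Lr^2$. Moreover, for every $x$ with $\|x-y\|\le2r$,*

$$\big|T_g(u,y)-g(x)-\langle\nabla g(x),y-x\rangle\big|^2\lesssim Lr^2\big(D_g(u,x)+\nu Lr^2\big).$$

## 3 SMS method

The method runs in epochs. An epoch has a fixed snapshot and consists of $\ell$ iterations, where $\ell$ is a power of two. Each iteration makes $m$ passes, and each pass uses one gradient query. Most passes use predicted function values and make no value query.

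The momentum term involves all earlier iterates of the epoch, with weights

$$\alpha_{k0}:=\frac1k,\qquad \alpha_{kj}:=\frac1{(k-j)(k-j+1)}\quad(1\le j<k).$$

These weights satisfy

$$\sum_{j=0}^{k-1}\alpha_{kj}=1,\qquad \alpha_{k,k-1}\ge\frac12,\qquad \sum_{k=j+1}^{\ell}\alpha_{kj}=1-\frac1{\ell-j+1}\quad(j\ge1).\tag{8}$$

The *dyadic intervals* are $\{1,\dots,\ell\}$ and all sets obtained from it by repeated halving. Let $H:=\sum_{k=1}^\ell1/k$.

---

**Algorithm 1** One epoch of the SMS method

**Input:** a snapshot $\bar x$, vectors $a_i$, points $z,\bar z\in X$, and parameters $\ell,m,\tau,\eta,r$.

Set $x_0=\bar x$ and $p^0=p(\bar x)$. Set $\Theta_I=0\in\mathbb R^{2q\times d}$ for each dyadic interval $I$.

**For** $k=1,\dots,\ell$, put

$$\chi_k(w):=\sum_{j<k}\alpha_{kj}x_j+\tau(w-\bar x),\qquad \hat U_k:=\sum_{I\ni k}\Theta_I,\qquad \omega:=\sigma(p^{k-1}).$$

Make $m$ passes through Steps 1–4, and then perform Step 5.

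- **Step 1.** If $\tau\|z-\bar z\|>r$, replace both $z$ and $\bar z$ by their midpoint. Call this a *move*. Set $y=\chi_k(\bar z)$, $x'=\chi_k(z)$ and $v=x'-y$. In the first pass, and after each move, compute all $h_{ib}(y)$ and $T_{ib}:=T_{h_{ib}}(x_{k-1},y)$.

- **Step 2.** Let $\tilde h_{ib}$ be the projection of $T_{ib}+\langle a_i,v\rangle+(\hat U_kv)_{ib}/\omega_i$ onto the interval with center $h_{ib}(y)+\langle a_i,v\rangle$ and radius $4r\sqrt{Lt_i(y)}$. Set $\tilde t_i=\mu+\tilde h_{i1}-\tilde h_{i0}$.

- **Step 3.** Find the saddle point $(w,p)$ of
$$\min_{w\in X}\max_{p\in\mathcal P}\ \sum_i\Big[p_i\big(\tilde h_{i0}+\tau\langle a_i,w-z\rangle\big)+\phi(p_i)\tilde t_i\Big]+\frac\tau{2\eta}\|w-z\|^2,$$
and set $x=\chi_k(w)$.

- **Step 4.** Draw $\xi$ at $(x,p)$ by (5), and replace $z$ by $\Pi_X(w-\eta\xi)$.

- **Step 5.** Select one of the $m$ passes uniformly at random. Denote its data by $x_k,p^k,x_k',v_k,T_{ib}$, and put $\delta_k=\|x_k-x_k'\|$. If $\delta_k\le r$, compute
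$$\beta_{ib}=h_{ib}(x_k')-T_{ib}-\langle a_i,v_k\rangle,\qquad e_k=\big(\sigma_i(p^k)\beta_{ib}\big)_{i,b}-\hat U_kv_k,$$
and add $e_kv_k^T/(\Lambda r^2)$ to every $\Theta_I$ with $I\ni k$.

**Return** $\bar x^+=H^{-1}\sum_{k=1}^\ell x_k/(\ell-k+1)$ and the current $z,\bar z$.

---

In addition to Assumption 1, we require

$$\ell\le2^{\Lambda-1},\qquad \ell\zeta\le\gamma,\qquad \tau\ell\le\frac18,\qquad \tau\eta=\frac c{\Lambda L\ell},\qquad Lr^2=\frac{c\mu}{\Lambda^3}.\tag{9}$$

Here $c\le1/256$ is an absolute constant that will be fixed in Lemma 5. Until then, the constants hidden by $\lesssim$ do not depend on $c$.

By (9), $H\le\Lambda$, and each $k$ lies in at most $\Lambda$ dyadic intervals. In every pass, $\|v\|\le r$ and

$$\tilde t_i\ge t_i(y)-8r\sqrt{Lt_i(y)}\ge t_i(y)/2.\tag{10}$$

Step 3 is therefore an explicit strongly convex–strongly concave problem, and it needs no queries. Induction on $k$ gives $\chi_k(X)\subseteq\bar x+k\tau(X-\bar x)$. Since $\tau\ell\le1/8$, all query points lie in $X$, including those of the form $2x-\bar x$.

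Let $\mathcal K:=\{k:\delta_k\le r\}$. The first lemma bounds the residuals of the secant updates. Sums over $j<k$ include $j=0$.

**Lemma 4.** *For arbitrary $2q\times d$ matrices $U_0,\dots,U_\ell$, put $n_k:=e_k+(\hat U_k-U_k)v_k$ for $k\in\mathcal K$. Then*

$$\sum_{k\in\mathcal K}\|e_k\|^2\le4\Lambda r^2\Big(\|U_0\|_F^2+\sum_{k=1}^\ell\sum_{j<k}\alpha_{kj}\|U_k-U_j\|_F^2\Big)+4\sum_{k\in\mathcal K}\|n_k\|^2.$$

*Proof.* Let $\bar U_I$ be the mean of $U_k$ over $k\in I$. For the whole interval, put $\Theta_I^*=\bar U_I$. For any other dyadic interval $I$, with parent $J$, put $\Theta_I^*=\bar U_I-\bar U_J$. Then $U_k=\sum_{I\ni k}\Theta_I^*$.

Suppose that $I$ and $I'$ are the left and right halves of a dyadic interval, each of size $n$. Then $\alpha_{kj}\ge1/(4n^2)$ for $j\in I$ and $k\in I'$, so Jensen's inequality gives

$$\|\Theta_I^*\|_F^2+\|\Theta_{I'}^*\|_F^2=\tfrac12\|\bar U_I-\bar U_{I'}\|_F^2\le2\sum_{j\in I,\,k\in I'}\alpha_{kj}\|U_k-U_j\|_F^2.$$

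Each pair $1\le j<k$ occurs in exactly one such sum. The whole interval contributes at most $2\|U_0\|_F^2+2\sum_k\alpha_{k0}\|U_k-U_0\|_F^2$. Hence $\sum_I\|\Theta_I^*\|_F^2$ is at most twice the expression in parentheses in the lemma.

An update at $k\in\mathcal K$ changes $\Lambda r^2\sum_I\|\Theta_I-\Theta_I^*\|_F^2$ by at most

$$2\langle e_k,(\hat U_k-U_k)v_k\rangle+\|e_k\|^2=2\langle e_k,n_k\rangle-\|e_k\|^2\le2\|n_k\|^2-\tfrac12\|e_k\|^2.$$

Summing over $k\in\mathcal K$ proves the claim. $\square$

Write $B_{jk}:=B(x_j;x_k,p^k)$, and note that $B_{00}=0$. Define

$$\mathcal E:=\sum_{k=1}^\ell B_{kk},\qquad \mathcal B:=\sum_{k=1}^\ell\sum_{j<k}\alpha_{kj}B_{jk},\qquad \mathcal D:=\Lambda L\sum_{k=1}^\ell\delta_k^2.$$

The quantity $\mathcal E$ is the loss caused by predicting values. The quantities $\mathcal B$ and $\mathcal D$ will appear with negative signs in the descent inequality. The next lemma shows that they cover this loss.

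**Lemma 5.** *If the absolute constant $c$ is small enough, then every run of Algorithm 1 satisfies*

$$\mathcal E\le\frac{\mathcal B}2+\frac{\mathcal D}{2c}+\frac\gamma2.$$

*Proof.* We first bound a single $B_{kk}$. Consider the selected pass of iteration $k$ and drop the index $k$. Write $t_i=t_i(y)$, $p'=p(x)$, $\sigma=\sigma(p)$ and $\sigma'=\sigma(p')$. Define $\beta_{ib}$ as in Step 5, whether or not $k\in\mathcal K$.

By Lemma 1(ii), smoothness, and $Lr^2\le t_i$,

$$|h_{ib}(x')-h_{ib}(y)-\langle a_i,v\rangle|\le3r\sqrt{Lt_i}+Lr^2\le4r\sqrt{Lt_i}.$$

Thus the interval in Step 2 contains $h_{ib}(x')$, and projecting onto it cannot increase the error. Put $\rho_{ib}:=|\tilde h_{ib}-h_{ib}(x')|$. Using also the first part of Lemma 3, we obtain

$$\rho_{ib}\le8r\sqrt{Lt_i},\qquad \omega_i\rho_{ib}\le|\omega_i\beta_{ib}-(\hat Uv)_{ib}|,\qquad |\beta_{ib}|\le8r\sqrt{Lt_i}.\tag{11}$$

Let $\rho_i=\max_b\rho_{ib}$ and $\hat h_{ib}=\tilde h_{ib}+\langle a_i,x-x'\rangle$. Since $\|\nabla h_{ib}(x')-a_i\|\le3\sqrt{Lt_i}+2Lr\le5\sqrt{Lt_i}$, we have

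$$|h_{ib}(x)-\hat h_{ib}|\le\rho_i+5\delta\sqrt{Lt_i}+L\delta^2.$$

By Step 3, $p$ maximizes the expression (4) with $h_{ib}(x)$ replaced by $\hat h_{ib}$. Monotonicity of the $\pi_{ib}$ gives

$$\sum_b|\pi_{ib}(p')-\pi_{ib}(p)|=|p_i'-p_i|=|\sigma_i'-\sigma_i|(\sigma_i'+\sigma_i).$$

Now $B_{kk}=\Psi(x,p')-\Psi(x,p)$, so (3) and (10) yield

$$\begin{aligned}
B_{kk}&\le2L\delta^2+\sum_i\Big[|\sigma_i'-\sigma_i|(\sigma_i'+\sigma_i)\big(\rho_i+5\delta\sqrt{Lt_i}\big)-\frac{t_i}{6\Lambda}(\sigma_i'-\sigma_i)^2\Big]\\
&\lesssim\Lambda L\delta^2+\Lambda\sum_i(\sigma_i'+\sigma_i)^2\frac{\rho_i^2}{t_i}.
\end{aligned}$$

The last step uses Young's inequality and $\|\sigma'+\sigma\|^2\le8$.

If $\delta>r$, the first bound in (11) gives $B_{kk}\lesssim\Lambda L\delta^2$. If $\delta\le r$, we use

$$\sigma_i'+\sigma_i\le2\omega_i+2|\sigma_i-\omega_i|+|\sigma_i'-\sigma_i|,\qquad \omega_i\rho_{ib}\le|(e_k)_{ib}|+8r\sqrt{Lt_i}\,|\sigma_i-\omega_i|,$$

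where the second inequality follows from (11). Since $t_i\ge\mu$, we get

$$B_{kk}\lesssim\Lambda L\delta_k^2+\frac\Lambda\mu\|e_k\|^2+\Lambda Lr^2\big(\|\sigma-\omega\|^2+\|\sigma'-\sigma\|^2\big).$$

By Lemma 2,

$$\mu\big(\|\sigma-\omega\|^2+\|\sigma'-\sigma\|^2\big)\lesssim\Lambda(B_{k-1,k-1}+B_{k-1,k}+B_{kk})+\zeta.$$

Summing both cases over $k$, and using (8) and (9), gives

$$\mathcal E\lesssim\mathcal D+\frac\Lambda\mu\sum_{k\in\mathcal K}\|e_k\|^2+c(\mathcal E+\mathcal B+\gamma).\tag{12}$$

It remains to bound the residuals. Apply Lemma 4 with $U_k=U(x_k,p^k)$. Assumption 1 gives $\|U_0\|_F^2\le4L\gamma$. Lemma 2, together with (8) and $B_{00}=0$, gives

$$\sum_k\sum_{j<k}\alpha_{kj}\|U_k-U_j\|_F^2\lesssim L\Lambda(\mathcal E+\mathcal B)+L\gamma.$$

For $k\in\mathcal K$ we have $\|x-y\|\le2r$ and

$$(n_k)_{ib}=\sigma_i\Big[D_{ib}(x',x)+h_{ib}(x)+\langle\nabla h_{ib}(x),y-x\rangle-T_{ib}\Big].$$

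Here $D_{ib}(x',x)\le Lr\delta_k$. Lemma 3, Lemma 1(iii) and $\nu Lr^2\le\zeta$ therefore imply

$$\|n_k\|^2\lesssim Lr^2\big(L\delta_k^2+B_{k-1,k}+\zeta\big).$$

Consequently $\sum_{k\in\mathcal K}\|e_k\|^2\lesssim\Lambda^2Lr^2(\mathcal E+\mathcal B+\mathcal D+\gamma)$. Substituting this into (12) and using $\Lambda^3Lr^2=c\mu$, we find

$$\mathcal E\le C\mathcal D+Cc(\mathcal E+\mathcal B+\gamma)$$

for an absolute constant $C$. The choice $c=\min\{1/256,1/(4C)\}$ proves the lemma. $\square$

**Lemma 6.** *Fix $u\in X$ and the input of an epoch. Let $V$ and $V^+$ be the values of $\|z-u\|^2+\|\bar z-u\|^2$ before and after the epoch, and let $N$ be the number of moves. Then*

$$H\,\mathbb E\big[\psi_\mu(\bar x^+)-\psi_\mu(\bar x)\big]+\tau\ell\big(\psi_\mu(\bar x)-\psi_\mu(u)\big)+\frac{r^2\,\mathbb EN}{4\tau\eta m}\le\frac{\tau(V-\mathbb EV^+)}{2\eta m}+\gamma.\tag{13}$$

*Proof.* Consider any pass of iteration $k$, and condition on the history up to its Step 3. Put $g=\nabla_x\Psi(x,p)$ and $B(\cdot)=B(\cdot\,;x,p)$. The function $\lambda:=F-B$ is affine with gradient $g$, so

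$$\lambda(x)=\sum_{j<k}\alpha_{kj}\lambda(x_j)+\tau\langle g,w-u\rangle+\tau\langle g,u-\bar x\rangle.\tag{14}$$

By Lemma 1(i) and $\lambda\le F$,

$$\langle g,u-\bar x\rangle=2\lambda\Big(\frac{u+\bar x}2\Big)-2\lambda(\bar x)\le\psi_\mu(u)-\psi_\mu(\bar x)+2B(\bar x).\tag{15}$$

Let $a=\sum_ip_ia_i$. Step 3 gives $w=\Pi_X(z-\eta a)$, and Step 4 produces $z^+=\Pi_X(w-\eta\xi)$. Hence

$$\begin{aligned}
2\eta\langle a,w-u\rangle&\le\|z-u\|^2-\|w-u\|^2-\|w-z\|^2,\\
2\eta\langle\xi,w-u\rangle&\le\|w-u\|^2-\|z^+-u\|^2+\eta^2\|\xi\|^2.
\end{aligned}$$

Add these inequalities and take the conditional expectation. By Lemma 1(iv), (9) and $x-x'=\tau(w-z)$,

$$\tau\langle g,w-u\rangle\le\frac\tau{2\eta}\big(\|z-u\|^2-\mathbb E\|z^+-u\|^2\big)-\frac{\Lambda L}{2c}\|x-x'\|^2+\frac{4c}\ell B(\bar x)+\frac{c\gamma}\ell.\tag{16}$$

We have $x_0=\bar x$ and $2\tau+4c/\ell\le\alpha_{k0}/2$. Combining (14)–(16) therefore gives

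$$\begin{aligned}
&F(x)-\sum_{j<k}\alpha_{kj}F(x_j)+\tau\big(\psi_\mu(\bar x)-\psi_\mu(u)\big)\\
&\quad\le B(x)-\frac12\sum_{j<k}\alpha_{kj}B(x_j)-\frac{\Lambda L}{2c}\|x-x'\|^2+\frac{c\gamma}\ell+\frac\tau{2\eta}\big(\|z-u\|^2-\mathbb E\|z^+-u\|^2\big).
\end{aligned}$$

Average this inequality over the $m$ passes, take expectations, and sum over $k$. Since Step 5 selects a pass uniformly, we may evaluate all terms except the last at the selected pass. By Lemma 5, the first four terms on the right contribute at most

$$\mathbb E\big[\mathcal E-\mathcal B/2-\mathcal D/(2c)\big]+c\gamma\le\gamma.$$

A move decreases $\|z-u\|^2+\|\bar z-u\|^2$ by $\frac12\|z-\bar z\|^2\ge r^2/(2\tau^2)$. The last terms therefore telescope to at most

$$\frac\tau{2\eta m}\,\mathbb E\Big[V-V^+-\frac{Nr^2}{2\tau^2}\Big].$$

Finally, (8), convexity and Lemma 1(i) give

$$\sum_{k=1}^\ell\Big[F(x_k)-\sum_{j<k}\alpha_{kj}F(x_j)\Big]=\sum_{k=1}^\ell\frac{F(x_k)-F(\bar x)}{\ell-k+1}\ge H\big(\psi_\mu(\bar x^+)-\psi_\mu(\bar x)\big).$$

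This proves (13). $\square$

We now specify the complete method. Let $\Lambda=\lceil C_0\ln(2qK)\rceil$, where $C_0$ is a sufficiently large absolute constant. The method runs one *stage* for each of the numbers $\Gamma=LR^2,LR^2/2,\dots$ that exceed $\epsilon$.

In a stage, put $Q=LR^2/\Gamma$ and choose an integer $S\ge96\Lambda$. Let $\ell\ge1$ be the least power of two with $S\ell\ge\Lambda Q^{1/3}$, and set

$$\mu=\frac\Gamma4,\qquad \gamma=\frac\mu S,\qquad \tau=\frac{12\Lambda}{S\ell},\qquad m=\Big\lceil\frac{\tau^2\ell Q}c\Big\rceil.\tag{17}$$

The parameters $\eta$ and $r$ are given by (9). The stage starts with $\bar x=z=\bar z$ equal to its input point. It runs $S$ epochs, each using the output of the preceding one, and returns the mean of their $S$ snapshots.

**Theorem 1.** *For every ambiguity set $\mathcal P$, the following statements hold.*

*(i) With $a_i=\nabla h_i(\bar x)$ and $S=\lceil96\Lambda(1+\sqrt{Q/q})\rceil$, the SMS method finds an $\epsilon$-approximate solution of (1) using*

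$$O\big(\Lambda^2q+\Lambda\sqrt{qK}\big)\ \text{gradient queries}$$

*and, in expectation,*

$$O\big(\Lambda^4qK^{1/3}+\Lambda^2\sqrt{qK}\big)\ \text{value queries}.$$

*(ii) If also $\|\nabla h_i\|^2\le L\epsilon$ on $X$ for all $i$, then a variant with $a_i=0$ needs only $\tilde O(K)$ gradient queries and $\tilde O(qK^{1/3})$ expected value queries.*

*Proof.* (i) To initialize, linearize all $h_i$ at one point of $X$ and solve (1) for the linearized components. This costs $q$ queries of each kind. By (2), the resulting point has error at most $LR^2/2$.

We next check (9). We have $\tau\ell\le1/8$, $\ell\le Q^{1/3}$ and $S\ell\lesssim\Lambda Q^{1/2}$. The condition $\ell\zeta\le\gamma$ reads $4S\ell qQ\le e^\Lambda-1$. Thus (9) and Assumption 1 hold when $C_0$ is large enough.

Suppose that the input of a stage has expected error at most $\Gamma$. Let $u$ minimize $\psi_\mu$ over $X$. For the successive snapshots $\bar x_0,\dots,\bar x_S$, put $f_n=\mathbb E\psi_\mu(\bar x_n)-\psi_\mu(u)\ge0$. Then $f_0\le\Gamma+\mu$. Initially $V\le2R^2$, and

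$$\frac{\tau R^2}{\eta m}=\frac{\Lambda\tau^2\ell LR^2}{cm}\le\Lambda\Gamma,\qquad \frac{r^2}{4\tau\eta m}=\frac{\Gamma\ell}{16\Lambda^2m}.$$

Let $N$ now count the moves in the whole stage. Summing (13) over the epochs gives

$$\frac{12\Lambda}S\sum_{n=0}^{S-1}f_n+\frac{\Gamma\ell}{16\Lambda^2m}\,\mathbb EN\le Hf_0+\Lambda\Gamma+\mu\le3\Lambda\Gamma.\tag{18}$$

By convexity, the output of the stage has expected error at most $\Gamma/4+\mu=\Gamma/2$. Induction over the stages proves the accuracy claim.

Since $\tau\le12Q^{-1/3}$, inequality (18) also gives

$$\mathbb EN\le48\Lambda^3m/\ell\lesssim\Lambda^3(1+\tau^2Q)\lesssim\Lambda^3Q^{1/3}.$$

Each iteration and each move costs $O(\Lambda)$ sweeps, and $S\ell\le S+2\Lambda Q^{1/3}$. Apart from the snapshot gradients, a stage therefore uses

$$O\big(\Lambda S+\Lambda^4Q^{1/3}\big)\ \text{expected sweeps},\qquad S\ell m\lesssim S+\Lambda Q^{1/3}+\frac{\Lambda^2Q}S\ \text{gradients}.\tag{19}$$

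The snapshots add $qS$ gradients. With the stated $S$, the stage uses $O(\Lambda(q+\sqrt{qQ}))$ gradients in total. There are $O(\Lambda)$ stages, and $Q$ doubles from one to the next while staying below $K$. Summation proves (i).

(ii) Run the method with $L'=384\Lambda L$ in place of $L$, with $S=96\Lambda$, and with $a_i=0$. Every point of $X$ has error at most $R\sqrt{L\epsilon}\le L'R^2$, so any initial point will do. In each stage $L'\gamma=L\Gamma\ge L\epsilon$, which gives the bound on $a_i$ in Assumption 1. Now $Q\le384\Lambda K$, and the other conditions hold as before for large $C_0$. No snapshot gradients are computed, so summing (19) proves (ii). $\square$

We turn to nonsmooth components. Call convex functions $h_i$ *smoothable with parameters* $(\kappa,K_0,\mathcal L,G)$ if, for all sufficiently small $\theta>0$, we can query convex functions $\tilde h_{i,\theta}$ that are $(K_0+\mathcal L/\theta)$-smooth on $\mathbb R^d$ and satisfy

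$$|\tilde h_{i,\theta}-h_i|\le\kappa\theta,\qquad \|\nabla\tilde h_{i,\theta}\|\le G\qquad\text{on }X.$$

These properties follow from the hypotheses for a finite maximum in [1], except that we ask for convexity and smoothness on the whole space.

**Corollary 1.** *Let the $h_i$ be smoothable, and regard their parameters and $R$ as fixed. For every $\mathcal P$ and all sufficiently small $\epsilon$, an $\epsilon$-approximate solution of (1) can be found with*

$$\tilde O\big(\min\{\sqrt q/\epsilon,\ \epsilon^{-2}\}\big)\ \text{gradient queries}\quad\text{and}\quad\tilde O\big(q\epsilon^{-2/3}+\sqrt q/\epsilon\big)\ \text{expected value queries}.$$

*Proof.* Take $\theta=\epsilon/(4\kappa)$ and solve the smoothed problem to accuracy $\epsilon/2$, with $L=K_0+(4\kappa\mathcal L+2G^2)/\epsilon$. Then $K=\Theta(\epsilon^{-2})$, and the hypothesis of Theorem 1(ii) holds. Apply part (i) if $q\le K$, and part (ii) otherwise. $\square$

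The next theorem shows that these bounds are optimal up to logarithms. Its proof is in Appendix B.

**Theorem 2.** *Let $\mathcal P=\Delta_q$, and let $X$ be a Euclidean ball of diameter $R$. Consider a randomized method that returns an $\epsilon$-approximate solution for every instance of one of the classes below, in every dimension. Suppose that its expected numbers of value and gradient queries are bounded by finite numbers $N_v$ and $N_g$.*

*(i) For convex $L$-smooth components,*

$$N_g\gtrsim q+\sqrt{qK},\qquad N_v+N_g\gtrsim qK^{1/3}+\sqrt{qK}.$$

*(ii) For smoothable components with parameters $(G/8,0,4G,G)$, if $M:=GR/\epsilon$ exceeds an absolute constant, then*

$$N_g\gtrsim\min\{\sqrt qM,M^2\},\qquad N_v+N_g\gtrsim qM^{2/3}+\sqrt qM.$$

**Remark 1.** The bounds on $N_v+N_g$ are essentially those of [4], and we reprove them for completeness. The bounds on $N_g$ hold however large $N_v$ is. If a gradient costs as much as $\varrho\ge1$ values, Theorems 1 and 2 show that the optimal dimension-independent cost for smooth components is

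$$\tilde\Theta\big(qK^{1/3}+\varrho(q+\sqrt{qK})\big).$$

The SMS method attains this cost for all $\varrho$ at once.

**Remark 2.** With the information that SSAG uses, the order $\epsilon^{-2}$ of gradient complexity is optimal for $q\gtrsim\epsilon^{-2}$, and it can be improved to $\tilde O(\sqrt q/\epsilon)$ for smaller $q$. Whenever $q\ge\epsilon^{-2/3}$, the number of sweeps also falls from $O(\epsilon^{-1})$ to $\tilde O(\epsilon^{-2/3})$.

## 4 Applications

### 4.1 DRO-moment problem

Consider the moment ambiguity set of Delage and Ye [19] on scenarios $\xi_1,\dots,\xi_q$, as in the discretized application of [1]. Given an estimated mean $\hat\xi$, a covariance matrix $\hat\Sigma\succ0$, and tolerances $\gamma_1,\gamma_2$, it consists of those $p\in\Delta_q$ for which

$$\Big\|\hat\Sigma^{-1/2}\sum_ip_i(\xi_i-\hat\xi)\Big\|^2\le\gamma_1,\qquad \sum_ip_i(\xi_i-\hat\xi)(\xi_i-\hat\xi)^T\preceq\gamma_2\hat\Sigma.$$

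This set is closed and convex. If it is nonempty, Theorem 1 applies to smooth convex losses $h_i(x)=\varphi(x,\xi_i)$. The robust problem then needs no more loss gradients, up to logarithms, than the empirical mean problem does in the worst case. The moment constraints enter only through $\mathcal P$, so the query bounds involve no matrix multipliers and no Slater constant. Losses with plus functions, such as a CVaR penalty with its threshold in a bounded interval, are covered by Corollary 1.

### 4.2 Convex programs with many constraints

Consider a feasible problem $f^*=\min\{f(x):x\in X,\ g_i(x)\le0,\ i\le q\}$ with convex $L$-smooth data. Suppose that $f^*$ lies in a known interval.

For a level $t$, apply Theorem 1 with accuracy $\epsilon/2$ to $\max\{f-t,g_1,\dots,g_q\}$. By Markov's inequality, the best of $n$ independent runs has error at most $\epsilon$ with probability at least $1-2^{-n}$. On this event, a computed value above $\epsilon$ certifies $t<f^*$. A computed value at most $\epsilon$ gives a point with $f\le t+\epsilon$ and all $g_i\le\epsilon$.

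Bisection on $t$ thus finds, with high probability, a point with $f\le f^*+2\epsilon$ and all $g_i\le\epsilon$. The query counts are those of Theorem 1(i), with additional logarithmic factors for the bisection and the failure probability.

## 5 Conclusions

A maximum of $q$ smooth convex functions, or their worst-case mean over any convex ambiguity set, can be minimized with as few gradients as an average, up to logarithms. The same method attains the optimal total number of queries, so saving gradients requires no essential increase in function values.

These results concern oracle complexity. Each pass solves an explicit saddle-point problem, whose arithmetic cost depends on $X$ and $\mathcal P$, and the passes are sequential. It remains open whether the same query bounds can be combined with inexpensive updates, or with $\tilde O(\sqrt K)$ parallel rounds.

## Appendix A Proofs of the smoothing properties

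### A.1 Midpoint smoothing

**Proof of Lemma 1.** (i) The first two claims follow from $\phi\ge0$, $t_i\ge\mu$ and $t_i(\bar x)=\mu$. Since $h_{i0}\le h_{i1}$, formula (4) gives

$$\Psi\Big(\frac{u+\bar x}2,p\Big)\le\sum_i\Big[p_i\frac{h_i(u)+h_i(\bar x)}2+\mu\phi(p_i)\Big]\le\frac{\psi_\mu(u)+\psi_\mu(\bar x)}2.$$

Maximizing over $p$ gives the third claim.

(ii) Put $A_1=\|\nabla h_i(\bar x)-\nabla h_i(x)\|$ and $A_2=\|\nabla h_i(2x-\bar x)-\nabla h_i(x)\|$. By (2),

$$t_i(x)-\mu=\tfrac12D_{h_i}(\bar x,x)+\tfrac12D_{h_i}(2x-\bar x,x)\ge\frac{A_1^2+A_2^2}{4L}\ge\frac{(A_1+A_2)^2}{8L}.$$

Since $\nabla h_{i1}(x)=\nabla h_i(2x-\bar x)$, the triangle and Cauchy–Schwarz inequalities give, for both values of $b$,

$$\|\nabla h_{ib}(x)-a_i\|\le\sqrt{8L(t_i(x)-\mu)}+\sqrt{L\mu}\le3\sqrt{Lt_i(x)}.$$

(iii) We have $B(u;x,p)=F(u)-\Psi(u,p)+D_{\Psi(\cdot,p)}(u,x)$. Hence (3) and (4) imply

$$B(u;x,p)\ge\frac1{3\Lambda}\sum_it_i(u)\big(\sigma_i(p(u))-\sigma_i(p)\big)^2+\sum_{i,b}\pi_{ib}(p)D_{ib}(u,x).\tag{20}$$

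The claim follows from $\sigma_i(p)^2\le3\pi_{ib}(p)+\nu$ and $D_{ib}(u,x)\le LR^2$.

(iv) By (2) and Assumption 1, $\|\nabla h_{ib}(x)-a_i\|^2\le8LD_{ib}(\bar x,x)+2L\gamma$. Average with the weights $\pi_{ib}(p)$ and use (20). $\square$

**Proof of Lemma 2.** First let $p'=p(u)$. Row $(i,b)$ of $U(u,p')-U(x,p)$ is the transpose of

$$\big(\sigma_i(p')-\sigma_i(p)\big)\big(\nabla h_{ib}(u)-a_i\big)+\sigma_i(p)\big(\nabla h_{ib}(u)-\nabla h_{ib}(x)\big).$$

By Lemma 1(ii) and (2), its squared norm is at most

$$18Lt_i(u)\big(\sigma_i(p')-\sigma_i(p)\big)^2+8L\sigma_i(p)^2D_{ib}(u,x).$$

Using (20), Lemma 1(iii) and $t_i\ge\mu$, we see that the left side of (6) is $\lesssim\Lambda B(u;x,p)+\zeta$.

For general $p'$, apply this estimate to compare each of $(x,p)$ and $(u,p')$ with $(u,p(u))$, and use the triangle inequality. $\square$

### A.2 Tangent estimates

**Proof of Lemma 3.** By convexity, every term in (7) is at most $g(y)$. The term with $s=1$ equals $g(y)-4Lr^2$. This proves the first claim.

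The second claim is unchanged when an affine function is added to $g$. We may therefore assume $g(x)=0$ and $\nabla g(x)=0$. Then $g\ge0$ and $D:=D_g(u,x)=g(u)$. With $y_s=u+s(y-u)$, the term indexed by $s$ in (7) is

$$T_s=\frac{g(y_s)-(1-s)D}s-4Lr^2s.$$

Put $x_s=u+s(x-u)$. Convexity gives $g(x_s)\le(1-s)D$, and (2) then gives $\|\nabla g(x_s)\|\le2\sqrt{LD}$. Since $\|y_s-x_s\|\le2rs$,

$$g(y_s)\le(1-s)D+4rs\sqrt{LD}+4Lr^2s^2.$$

Thus $T_s\le4r\sqrt{LD}$ for every $s$.

In the other direction, $T_s\ge-(1-s)D/s-4Lr^2s$. If $D\ge Lr^2$, then $T_1\ge-4r\sqrt{LD}$. Otherwise, take the smallest grid point $s\ge\sqrt{D/(Lr^2)}$. It satisfies $s\le2\sqrt{D/(Lr^2)}+2^{-\Lambda}$, so

$$T_s\ge-9r\sqrt{LD}-4Lr^22^{-\Lambda}.$$

Since $4^{-\Lambda}\le\nu$, the second claim follows. $\square$

## Appendix B Proof of the lower bounds

We use random chains with flat regions, as in [3, 4]. The additional observation is that a value query need not disclose a new direction. By rescaling, assume that $X$ is the ball of radius $2$ about the origin.

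**Instances.** Fix integers $k,n\ge1$, and put $s=(kn)^{-1/2}$ and $\varsigma=s/(8n)$. Draw independent vectors $u_{ij}\sim\mathcal N(0,I_d/d)$ for $i\le k$ and $j\le n$. The $j$-th *link* of chain $i$ is the function

$$\big[\langle u_{i,j-1},x\rangle-\langle u_{ij},x\rangle-3\varsigma\big]_+,$$

where $\langle u_{i0},x\rangle$ stands for the constant $s$. We assign links to components in one of two ways.

- *Design A.* Here $k\le q$, and all links of chain $i$ go to component $i$.
- *Design B.* Here $k=1$, and link $j$ goes to a component $i_j$. The indices $i_j$ are independent and uniform on $\{1,\dots,q\}$.

Let $g_i(x)$ be the Euclidean norm of the vector of links assigned to component $i$, with $g_i=0$ if there are none.

For large $d$, the Gram matrix of the $u_{ij}$ has its spectrum in $[1/4,4]$ with probability at least $0.99$. Call the instance *valid* in this case. Then some $x\in X$ satisfies $\langle u_{ij},x\rangle=s$ for all $i,j$, and all links vanish there. Moreover, the affine map inside the links has a linear part of norm at most $4$.

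For part (i), take $h_i=Lg_i^2/32$, which is convex and $L$-smooth on valid instances. For part (ii), take $h_i=Gg_i/4$ with

$$\tilde h_{i,\theta}=\frac G4\max_{0\le t\le1}\Big\{tg_i-\frac{\theta t^2}2\Big\}.$$

This is Nesterov's smoothing of the norm of a positive part. On valid instances it has parameters $(G/8,0,4G,G)$. In both cases $\psi^{\rm opt}=0$.

If $|\langle u_{in},x\rangle|\le\varsigma$ for some chain $i$, then the links of that chain sum to at least $s-(3n+1)\varsigma\ge s/2$. It follows that

$$\max_ig_i(x)\ge\frac1{2n\sqrt k}\ \text{ in Design A},\qquad \max_ig_i(x)\ge\frac1{2n^{3/2}}\ \text{ in Design B}.\tag{21}$$

**Information obtained by queries.** Stop the method before it exceeds $8N_g$ gradient queries or $\bar N:=\lfloor8(N_v+N_g)\rfloor$ queries in total. By Markov's inequality, on each valid instance the method finishes within these limits and has error at most $4\epsilon$ with probability at least $1/2$.

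We compare its run with a simulated run, in which the vectors of each chain are revealed in order. The *current link* of a chain is the one indexed by its first unrevealed vector. The simulation answers each query after deleting all links beyond the current ones. It reveals vectors by the following rules.

- In Design A, a gradient query to component $i$ reveals the vector of the current link of chain $i$. A value query reveals no vector.
- In Design B, any query to the component holding the current link reveals the vector of that link.

The simulated answers depend on an unrevealed vector only through its inner products with the query points. Fix one vector $u_{ij}$ and condition on all other randomness. Until this vector is revealed, each query point is a function of its inner products with earlier query points, and so is the output. By rotational invariance, its inner products with the successive Gram–Schmidt directions of these points are independent $\mathcal N(0,1/d)$ variables. Its projection onto their span therefore has expected squared norm at most $(\bar N+1)/d$.

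By Markov's inequality and a union bound, the following event has probability at least $0.99$ for large $d$: we have $|\langle u_{ij},x\rangle|\le\varsigma$ for every $i,j$ and every query or output point $x$ chosen while $u_{ij}$ is unrevealed. On this event, each deleted link vanishes in a neighborhood of the query point, so the simulated and true runs coincide. If some vector remains unrevealed, the output then satisfies (21).

In Design A, some vector remains unrevealed whenever $8N_g<kn$.

In Design B, condition on the vectors and on the random seed of the method. The set of times at which vectors are revealed determines the simulated run. If all $n$ vectors are revealed, this set also determines $(i_1,\dots,i_n)$. For $\bar N\le qn/30$, the probability that all vectors are revealed is thus at most

$$\binom{\bar N}nq^{-n}\le(e/30)^n<0.1.$$

Suppose now that (21) forces an error greater than $4\epsilon$. In either of the two situations above, the probability of a valid instance and a successful run is at most $0.11$. This contradicts the lower bound $0.99/2$ on that probability. We conclude that

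$$N_g\ge kn/8\ \text{ in Design A},\qquad N_v+N_g\ge qn/240\ \text{ in Design B}.\tag{22}$$

**Choice of parameters.** In part (i), the errors forced by (21) are $L/(128kn^2)$ and $L/(128n^3)$, where $L=K\epsilon/16$. If $K/q$ exceeds an absolute constant, take $k=q$ and $n=\Theta(\sqrt{K/q})$ in Design A. If $K$ exceeds an absolute constant, take $n=\Theta(K^{1/3})$ in Design B. Then (22) gives $N_g\gtrsim\sqrt{qK}$ and $N_v+N_g\gtrsim qK^{1/3}$, respectively.

To prove $N_g\gtrsim q$ for every $K$, use Design A with $k=q$, $n=1$ and the affine components $h_i(x)=A(s-\langle u_{i1},x\rangle)$, where $A(s-\varsigma)>4\epsilon$. Here $\psi^{\rm opt}\le0$, and the same argument applies. This also covers the ranges of $K$ excluded above, and proves (i).

In part (ii), the errors forced by (21) are $G/(8n\sqrt k)$ and $G/(8n^{3/2})$, where $G=M\epsilon/4$. In Design A, take $k=\min\{q,\lfloor c'M^2\rfloor\}$ for a small absolute constant $c'$, and $n=\Theta(M/\sqrt k)$. In Design B, take $n=\Theta(M^{2/3})$. Then (22) gives $N_g\gtrsim\min\{\sqrt qM,M^2\}$ and $N_v+N_g\gtrsim qM^{2/3}$. Since $\sqrt qM\le q$ when $q\ge M^2$, these two bounds imply (ii). $\square$
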